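\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\bigl|\!\bigl|\!\bigl|#1\bigr|\!\bigr|\!\bigr|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Spectral norm of random tensors\\ with anisotropic rank-one marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
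\begin{document}
\maketitle

\begin{abstract}
We show that the expected spectral norm of a random matrix $\tX$ is at most a
universal constant times that of a Gaussian matrix $\tY$ of arbitrary
covariance, provided only that each bilinear form $\tX(\vu,\vv)$ is
sub-Gaussian with the variance of $\tY(\vu,\vv)$. For tensors of order three,
four and five with sides at most $n$, the same holds up to a factor
$O(\log^2n)$. For higher orders we bound the loss in terms of a martingale type
constant for tensors of half the order. Unlike Talagrand's comparison theorem,
these results assume nothing about increments. The proof builds a multiscale
net of rank-one tensors. In particular, a union bound over bilinear forms gives
the correct order of the norm of every Gaussian matrix.
\end{abstract}

\section{Notation and main results}
For $\tZ\in\RR^{n_1\times\cdots\times n_K}$ we write
$\tZ(\vu_1,\ldots,\vu_K)=\ip{\tZ}{\vu_1\circ\cdots\circ\vu_K}$. The spectral norm
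$\norm{\tZ}$ is the maximum of this form over unit vectors, and its dual
$\|\cdot\|_*$ is the nuclear norm. Rank-one tensors need not be normalized and
may be zero. The letter $C$ denotes universal constants.

Fix a nonzero centered Gaussian tensor $\tY$ with any covariance, and put
\[
 \sigma(\tZ)=\bigl(\EE\ip{\tY}{\tZ}^2\bigr)^{1/2},\qquad
 \sigma_*=\max_{\|\vu_k\|=1}\sigma(\vu_1\circ\cdots\circ\vu_K),\qquad
 w=\EE\norm{\tY}.
\]
We consider random tensors $\tX$ about which we know only that
\begin{align}\label{eq:H}
 P\bigl(|\ip{\tX}{z}|>t\,\sigma(z)\bigr)\leq2e^{-t^2/2}
 \quad\text{for all $t\geq0$ and all rank-one $z$.}
\end{align}
Theorem 1 of \citet{TS14} bounds $\norm{\tX}$ under this assumption when $\tY$
has i.i.d.\ entries. For a general $\tY$ it sees only $\sigma_*$, and it can
exceed $w$ by the square root of the dimension. Our question is whether
\eqref{eq:H} forces $\norm{\tX}$ to be at most of order $w$ for every $\tY$.

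Chaining does not apply directly, because increments have rank two. For example,
let $G$ be a standard Gaussian square matrix, let $\gamma$ be an independent
standard Gaussian scalar, and let $\tY=\gamma I+(G-G^\top)/\sqrt2$. Then
$\sigma(\vu\circ\vv)=\|\vu\|\|\vv\|$, so $\tX=G$ satisfies \eqref{eq:H}. Yet
$\sigma(\vu\circ\vu-\vv\circ\vv)=0$ for all unit vectors $\vu,\vv$.

Write $\ip{\tY}{\tZ}=\ip{g}{A\tZ}$, where $g$ is a standard Gaussian vector and
$A$ is linear, so that $\sigma(\tZ)=\|A\tZ\|$. Adding a small independent i.i.d.\
Gaussian tensor to $\tY$ increases $\sigma$ and at most doubles $w$ and
$\sigma_*$. In the lemmas and proofs we may therefore assume that $A$ is
injective and, by scaling, that $\sigma_*=1$. Then $w\geq\sqrt{2/\pi}$, and the
Gaussian Poincar\'e inequality gives $\EE\norm{\tY}^2\leq w^2+1$.

Our tool is stochastic localization \citep[see][]{Eld20}. Let $\Theta$ be a
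finite set. Let $h(\theta,p)$ be a bounded vector-valued function of
$\theta\in\Theta$ and of a strictly positive probability $p$ on $\Theta$, smooth
in $p$. Let $\bar h$ be its mean under $p$, and put
$\Var_ph=\sum_\theta p(\theta)\|h(\theta,p)-\bar h\|^2$. Given a strictly
positive probability $\mu$ and a standard Brownian motion $B$, solve
\begin{align}\label{eq:sde}
 dp_t(\theta)=p_t(\theta)\ip{h_t(\theta)-\bar h_t}{dB_t},\qquad p_0=\mu,
\end{align}
where $h_t=h(\cdot,p_t)$. Since $\log p_t(\theta)$ has bounded drift and
diffusion coefficients, the solution exists for all time and remains a strictly
positive probability. It is a martingale. Put $V_t=\EE\Var_{p_t}h_t$. When the
coordinates of $h$ are split into blocks $h^{(i)}$, we split $B$ in the same way
and write $V_t=\sum_iV_t^{(i)}$.

The first lemma collects known facts. Part (c) is the argument of \citet{Zad26};
see also \citet{PZ26}.

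\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\EE\KL(p_t\|\mu)=\frac12\int_0^tV_s\,ds\leq\log|\Theta|$.
\item[(b)] For every block and $0<t_0<t_1<\infty$,
\[
 \int_{t_0}^{t_1}\frac{V^{(i)}_t}{\sqrt t}\,dt\leq
 \EE\max_\theta\int_{t_0}^{t_1}\frac{\ip{h^{(i)}_t(\theta)}{dB^{(i)}_t}}{\sqrt t}.
\]
\item[(c)] If a block $h^{(i)}=a(\theta)$ does not depend on $p$, then
\[
 \int_0^\infty\frac{V_t^{(i)}}{\sqrt t}\,dt\leq4\,\EE\max_\theta\ip{g}{a(\theta)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The equality in (a) is It\^o's formula for $p\log p$. Since $\EE p_t=\mu$, its
left side is the entropy of $\mu$ minus the mean entropy of $p_t$, which gives
the inequality. For (b), average the stochastic integrals with the weights
$p_{t_1}(\theta)$. By \eqref{eq:sde} and It\^o's isometry, the expectation of
this average is the left side.

For (c), put $O_t=B_t^{(i)}+\int_0^t\bar a_s\,ds$, and let $\hat a$ be the point of
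$a(\Theta)$ closest to $O_t/t$. By Girsanov's theorem, $O_t/t$ has the law of
$a(\theta)+g/\sqrt t$ under the measure with density $p_t(\theta)/\mu(\theta)$. Hence
\[
 V_t^{(i)}\leq\EE\sum_\theta p_t(\theta)\|\hat a-a(\theta)\|^2
 =\sum_\theta\mu(\theta)\,\EE\|\hat a_\theta(\sqrt t)-a(\theta)\|^2,
\]
where $\hat a_\theta(s)$ maximizes $\ip{g}{a-a(\theta)}-\frac s2\|a-a(\theta)\|^2$
over $a\in a(\Theta)$. The maximum is a nonnegative, piecewise linear function of
$s$ with derivative $-\frac12\|\hat a_\theta(s)-a(\theta)\|^2$. At $s=0$ its mean is
$\EE\max_a\ip{g}{a}$. Now integrate, using $dt/\sqrt t=2\,ds$.
\end{proof}

The next lemma is the main estimate. It treats a block that observes a vector
in a metric which is itself being learned.

\begin{lemma}\label{lem:moving}
Let $\vu(\theta)$ be unit vectors that affinely span their space, and let
$Q(\theta)$ be positive definite matrices with $\tr Q(\theta)\leq\beta^2$. Put
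$Q_p=\sum_\theta p(\theta)Q(\theta)$. If $h^{(i)}=Q_p^{1/2}\vu(\theta)$, then, whatever
the other blocks are,
\[
 \int_0^\infty\frac{V_t^{(i)}}{\sqrt t}\,dt\leq4\beta.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_t\succ0$ be the covariance of $\vu$ under $p_t$, and let $Q_t=Q_{p_t}$.
Then $V_t^{(i)}=\EE\tr(Q_t\Sigma_t)$, and $Q_t$ is a martingale. The second moment
of $\vu$ is also a martingale, and the mean of $\vu$ has differential
$\Cov_{p_t}(\vu,h_t)\,dB_t$. So the drift of $\Sigma_t$ is
\begin{align}\label{eq:drift}
 -\Cov_{p_t}(\vu,h_t)\Cov_{p_t}(\vu,h_t)^\top\preceq-\Sigma_tQ_t\Sigma_t.
\end{align}

For $t>0$ and $Q,\Sigma\succ0$, define the smooth function
\[
 \Phi_t(Q,\Sigma)=\tr f_t(Q^{1/2}\Sigma Q^{1/2}),\qquad
 f_t(\lambda)=t^{-1/2}\log\bigl(1+\sqrt{t\lambda}\bigr).
\]
We claim that
\begin{align}\label{eq:var}
 \Phi_t(Q,\Sigma)=\min_{U\text{ invertible}}t^{-1/2}\log\det\Bigl(I+
 \tfrac{\sqrt t}{2}\bigl(U^\top QU+U^{-1}\Sigma U^{-\top}\bigr)\Bigr).
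\end{align}
Indeed, put $Q'=U^\top QU$ and $\Sigma'=U^{-1}\Sigma U^{-\top}$. The product
$Q'\Sigma'$ has the same eigenvalues as $Q\Sigma$. The arithmetic--geometric mean
inequality of \citet{BK90} states that
$\sqrt{\lambda_j(Q'\Sigma')}\leq\frac12\lambda_j(Q'+\Sigma')$ for the ordered
eigenvalues. Equality holds if $Q'=\Sigma'$, which is the case when
$UU^\top=Q^{-1/2}(Q^{1/2}\Sigma Q^{1/2})^{1/2}Q^{-1/2}$. This proves
\eqref{eq:var}. As a minimum of concave functions, $\Phi_t$ is jointly concave in
$(Q,\Sigma)$.

Apply It\^o's formula to $\Phi_t(Q_t,\Sigma_t)$. The second-order term is
nonpositive by concavity. The gradient in $\Sigma$ is
$Q^{1/2}f_t'(Q^{1/2}\Sigma Q^{1/2})Q^{1/2}\succeq0$, so we can use
\eqref{eq:drift}. With $\lambda_j=\lambda_j(Q_t\Sigma_t)$ and
$r_j=\sqrt{t\lambda_j}$, the drift is at most
\[
 \sum_j\bigl(\partial_tf_t(\lambda_j)-\lambda_j^2f_t'(\lambda_j)\bigr)
 =-\frac1{2t^{3/2}}\sum_j\bigl(\log(1+r_j)-r_j+r_j^2\bigr)
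 \leq-\frac{\tr(Q_t\Sigma_t)}{4\sqrt t},
\]
because $\log(1+r)\geq r-r^2/2$. Thus, for any $t_0>0$,
\[
 \Phi_t(Q_t,\Sigma_t)+\frac14\int_{t_0}^t\frac{\tr(Q_s\Sigma_s)}{\sqrt s}\,ds
 \qquad(t\geq t_0)
\]
is a nonnegative local supermartingale. Its initial value is at most
$\sum_j\sqrt{\lambda_j}\leq(\tr Q_{t_0}\tr\Sigma_{t_0})^{1/2}\leq\beta$, so its mean
never exceeds $\beta$. Let $t\to\infty$ and $t_0\to0$.
\end{proof}

We now turn such integrals into nets. From here on, $\Theta$ consists of tuples
$\theta=(\vu_1,\ldots,\vu_K)$ for which $x(\theta)=\vu_1\circ\cdots\circ\vu_K$
satisfies $\sigma(x(\theta))\leq1$. The \emph{cost} of a sum $\sum_iz_i$ of
rank-one tensors is $\sum_i\sigma(z_i)$. Fix an integer $b\geq3$, and let
$c(\theta,\theta')$ be the least cost of writing $x(\theta)-x(\theta')$ as a sum of
$b$ rank-one tensors. The function $c$ is symmetric and at most $2$, but it need
not be a metric. The proof below adapts the standard passage from majorizing
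measures to nets \citep[Chapter 3]{Tal21} and its rate--distortion form
\citep{Liu25}.

\begin{lemma}\label{lem:net}
Suppose that there are $\kappa,J\geq1$ and a function $h$ such that
\begin{enumerate}
\item[(i)] $\sum_{\theta,\theta'}p(\theta)p(\theta')c(\theta,\theta')^2\leq\kappa\Var_ph$
for every $p$;
\item[(ii)] $\int_0^\infty V_t\,t^{-1/2}dt\leq J$ for every initial probability $\mu$.
\end{enumerate}
Then there are sets $\cN_0,\cN_1,\ldots$ of rank-one tensors $z$ with
$\sigma(z)\leq1$ and $|\cN_\ell|\leq5be^{3\cdot2^\ell}$ such that, for all $\tZ$ and
all integers $\ell_0\geq0$,
\begin{align}\label{eq:net}
 \max_\theta|\ip{\tZ}{x(\theta)}|\leq\bigl(112\kappa J+2^{\ell_0/2}\bigr)
 \sup_{\ell\geq\ell_0}2^{-\ell/2}\max_{z\in\cN_\ell}|\ip{\tZ}{z}|.
\end{align}
If $\tX$ satisfies \eqref{eq:H}, then
$\max_\theta|\ip{\tX}{x(\theta)}|\leq C\bigl(\kappa J+\sqrt{\log(b/\delta)}\bigr)$
with probability at least $1-\delta$.
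\end{lemma}
\begin{proof}
Define the nonnegative functions
\[
 \Gamma_j(\theta,\mu)=-\log\sum_{\theta'}\mu(\theta')e^{-4^jc(\theta,\theta')^2},
 \qquad F(\theta,\mu)=\sum_{j\geq0}2^{-j}\Gamma_j(\theta,\mu).
\]
Since $\Gamma_j\leq-\log\mu(\theta)$, the function $F$ is finite, continuous and
convex in strictly positive $\mu$. Jensen's inequality gives, for any $p$,
\[
 \Gamma_j(\theta,\mu)\leq\KL(p\|\mu)+4^j\sum_{\theta'}p(\theta')c(\theta,\theta')^2.
\]
Take $p=p_t$, average over $\theta\sim p_t$, and take expectations. By (i) and
Lemma~\ref{lem:basic}(a),
\[
 \sum_\theta\mu(\theta)\Gamma_j(\theta,\mu)\leq\frac12\int_0^tV_s\,ds+4^j\kappa V_t.
\]
The mean of the right side over $t\in[0,4^j]$ is at most
$2\kappa\int_0^{4^j}V_s\,ds$. Summing over $j$ and using (ii), we get
$\sum_\theta\mu(\theta)F(\theta,\mu)\leq4\kappa J$ for every strictly positive $\mu$.
Any probability $\nu$ satisfies $(1-\eta)\nu\leq\mu$ for some such $\mu$, with
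$\eta>0$ as small as we like. Hence
$\inf_\mu\sum_\theta\nu(\theta)F(\theta,\mu)\leq4\kappa J$. By the minimax theorem
we can fix one $\mu$ such that $F(\theta,\mu)\leq5\kappa J$ for all $\theta$.

Let $r_\ell=r_\ell(\theta)$ be the least $r$ for which the ball
$\{\theta':c(\theta,\theta')\leq r\}$ has $\mu$-measure at least $e^{-2^\ell}$. These
radii are nonincreasing and vanish for large $\ell$. If $r_\ell>0$, let $j=j(\ell)$
be the least nonnegative integer with $2^jr_\ell\geq2^{\ell/2}$. Then
\[
 e^{-\Gamma_j}\leq e^{-2^\ell}+e^{-4^jr_\ell^2}\leq2e^{-2^\ell},
\]
so $2^\ell\leq\Gamma_j+1$. We also have $2^{\ell/2}r_\ell\leq2^{1-j}2^\ell$, by the
minimality of $j$ or, if $j=0$, because $r_\ell\leq2$. Summing first over the
$\ell$ with a given value of $j(\ell)$ gives
\begin{align}\label{eq:radii}
 \sum_{\ell\geq0}2^{\ell/2}r_\ell(\theta)\leq4\sum_{j\geq0}2^{-j}(\Gamma_j+1)
 \leq28\kappa J.
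\end{align}

For each $\ell$, go through $\Theta$ in order of increasing $r_\ell(\theta)$, and keep
a point if its ball misses the balls of the points already kept. The resulting
set $\Theta_\ell$ has at most $e^{2^\ell}$ elements. The ball of any $\theta$ meets the
ball of some $\theta_\ell\in\Theta_\ell$ whose radius is no larger. Thus
$x(\theta)-x(\theta_\ell)$ is a sum of $2b$ rank-one tensors of cost at most
$2r_\ell(\theta)$. It follows that $x(\theta_\ell)=x(\theta)$ for large $\ell$, and that
$x(\theta_{\ell+1})-x(\theta_\ell)$ is a sum of $4b$ rank-one tensors of cost at most
$4r_\ell(\theta)$.

For each pair in $\Theta_\ell\times\Theta_{\ell+1}$, fix a cheapest representation of
the difference with $4b$ terms. Let $\cN_\ell$ consist of $x(\Theta_\ell)$ and of all
the nonzero terms, rescaled to have $\sigma=1$. Then \eqref{eq:net} follows from
\eqref{eq:radii} and
\[
 x(\theta)=x(\theta_{\ell_0})+\sum_{\ell\geq\ell_0}\bigl(x(\theta_{\ell+1})-x(\theta_\ell)\bigr).
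\]

Finally, take $\tZ=\tX$. By \eqref{eq:H} and a union bound, the supremum in
\eqref{eq:net} exceeds $4$ with probability at most
$\sum_{\ell\geq\ell_0}10be^{-5\cdot2^\ell}\leq be^{-2^{\ell_0}}$. Choose the least
$\ell_0$ with $2^{\ell_0}\geq\log(b/\delta)$.
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $K=2$. If $\tX$ satisfies \eqref{eq:H}, then with probability at least $1-\delta$,
\[
 \norm{\tX}\leq C\Bigl(\EE\norm{\tY}+\sigma_*\sqrt{\log(2/\delta)}\Bigr).
\]
In particular, $\EE\norm{\tX}\leq C\,\EE\norm{\tY}$. Moreover, there are sets
$\cN_\ell$ of rank-one matrices $z$ with $\sigma(z)\leq1$ and
$\log|\cN_\ell|\leq C2^\ell$ such that every matrix $\tZ$ satisfies
\[
 \norm{\tZ}\leq C\,\EE\norm{\tY}\cdot\sup_{\ell\geq0}2^{-\ell/2}
 \max_{z\in\cN_\ell}|\ip{\tZ}{z}|.
\]
These statements hold with the same constants if, in the definitions of
$\norm{\cdot}$ and $\sigma_*$, the second vector ranges over the unit sphere of an
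arbitrary norm.
\end{theorem}
\begin{proof}
Let $\Theta$ be a product of finite symmetric $1/2$-covers of the two unit
spheres, each in its own norm. Then
$\norm{\tZ}\leq4\max_\theta|\ip{\tZ}{x(\theta)}|$. For $\theta=(\vu,\vv)$ put
$Q(\theta)=\EE(\tY\vv)(\tY\vv)^\top$. This matrix is positive definite, its trace is
at most $w^2+1$, and $\sigma(y\circ\vv)^2=y^\top Q(\theta)y$ for every vector $y$. We
use the two blocks
\[
 h^{(1)}=A(\vu\circ\vv),\qquad h^{(2)}=Q_p^{1/2}\vu.
\]
Lemmas~\ref{lem:basic}(c) and \ref{lem:moving} give condition (ii) of
Lemma~\ref{lem:net} with $J=4w+4\sqrt{w^2+1}\leq Cw$.

To check (i), take $b=3$. Draw $\theta=(\vu,\vv)$ and $\theta'=(\vu',\vv')$
independently from $p$, and let $\vm$ be the mean of $\vu$. We have the identity
\begin{align}\label{eq:three}
 \vu\circ\vv-\vu'\circ\vv'=(\vu+\vu'-\vm)\circ(\vv-\vv')
 -(\vu'-\vm)\circ\vv+(\vu-\vm)\circ\vv'.
\end{align}
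The triangle inequality bounds $\sigma$ of the first term on the right by the sum
of $\sigma$ of the left side and of the other two terms. Therefore
\[
 c(\theta,\theta')\leq\sigma(\vu\circ\vv-\vu'\circ\vv')
 +2\sigma\bigl((\vu'-\vm)\circ\vv\bigr)+2\sigma\bigl((\vu-\vm)\circ\vv'\bigr).
\]
The first $\sigma$ has mean square $2\Var_ph^{(1)}$. By independence, each of the
other two has mean square $\tr(Q_p\Cov_p\vu)=\Var_ph^{(2)}$. So (i) holds with
$\kappa=18$, and Lemma~\ref{lem:net} gives the net and the tail bound. Integrating
the tail gives the bound in expectation.
\end{proof}

Since $\tX=\tY$ satisfies \eqref{eq:H}, the bound in expectation is optimal up to
the constant for every covariance.

For higher orders, put $n=\max(2,n_1,\ldots,n_K)$. Let $\tau\geq1$ be the least
number such that
\[
 \EE\norm{\textstyle\sum_j\tD_j}^2\leq\tau^2\sum_j\EE\norm{\tD_j}^2
\]
for every finite martingale difference sequence of tensors on any set of at most
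$K/2$ of the modes. For $K=3$ these tensors are vectors, and $\tau=1$. For $K=4,5$
they are vectors or matrices. The Schatten $q$-norm is $2$-uniformly smooth with
constant $\sqrt{q-1}$ for $q\geq2$ \citep{BCL94}, and taking $q=2+\log n$ gives
$\tau\leq C\sqrt{\log n}$.

\begin{theorem}\label{thm:tensor}
Let $K\geq3$. If $\tX$ satisfies \eqref{eq:H}, then with probability at least $1-\delta$,
\[
 \norm{\tX}\leq C^K\tau(\log n)^{3/2}\,\EE\norm{\tY}+C\sigma_*\sqrt{\log(2/\delta)}.
\]
The factor in front of $\EE\norm{\tY}$ is $O(\log^{3/2}n)$ for $K=3$ and
$O(\log^2n)$ for $K=4,5$.
\end{theorem}
\begin{proof}
Let $\Theta$ be a product of $\epsilon$-covers of the spheres with
$\epsilon=\log(3/2)/K$. As shown by \citet{TS14}, this choice gives
$\norm{\tZ}\leq2\max_\theta|\ip{\tZ}{x(\theta)}|$. By the volume bound
$(1+2/\epsilon)^{n_k}$, we can arrange that $\log|\Theta|\leq nK\log(6K)$.

For a set $S$ of modes, let $\vu_S$ be the product of the $\vu_k$, $k\in S$, and let
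$\rho_S$ be its mean under $p$. Let $\vm_k$ be the mean of $\vu_k$, and let $\vm_S$
be the product of the $\vm_k$, $k\in S$. Primes refer to $\theta'$, and each factor
of a product is placed in its own mode. For every ordered partition $(R,S,T)$ of
the modes with $|S|\leq K/2$, where empty parts are allowed, we use the two blocks
\[
 h^{\rm I}=A(\vu_R\circ\rho_S\circ\vm_T),\qquad
 h^{\rm II}=\Bigl(\sqrt{p(\theta')}\,A(\vu'_R\circ\vu_S\circ\vm_T)\Bigr)_{\theta'\in\Theta}.
\]
There are at most $2\cdot3^K$ blocks, and each has norm at most $1$.

\emph{Condition (i).} Draw $\theta,\theta'$ independently from $p$. Conditioning on
$\theta$ shows that
\begin{align}\label{eq:hybrid}
 \Var A(\vu_R\circ\vu'_S\circ\vm_T)=\Var_ph^{\rm I}+\Var_ph^{\rm II}\leq\Var_ph.
\end{align}
The bound by $\Var_ph$ holds for every partition, since one of $R,S$ has at most
$K/2$ elements and $\theta,\theta'$ can be exchanged.

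For a nonempty set $D$ of modes and signs $(\varepsilon_k)_{k\in D}$ with product
$-1$, let $z_{D,\varepsilon}$ be the rank-one tensor whose $k$th factor is
$(\vu_k-\vm_k)+\varepsilon_k(\vu'_k-\vm_k)$ for $k\in D$, and $\vm_k$ otherwise.
Averaging over these signs removes every term that mixes primed and unprimed
factors. Expanding $\vu_k=\vm_k+(\vu_k-\vm_k)$, we obtain
\[
 x(\theta)-x(\theta')=\sum_{D\neq\emptyset}2^{1-|D|}\sum_\varepsilon z_{D,\varepsilon},
\]
which has at most $b=3^K$ terms. Exchanging $\theta$ and $\theta'$ changes the sign
of $z_{D,\varepsilon}$, so $z_{D,\varepsilon}$ has mean zero. It is also a signed sum
of at most $4^K$ tensors of the form in \eqref{eq:hybrid}. Hence
$\sigma(z_{D,\varepsilon})$ has mean square at most $16^K\Var_ph$, and (i) holds
with $\kappa=64^K$.

\emph{Condition (ii).} For each block, the range $t\leq1$ contributes at most $2$.
By Lemma~\ref{lem:basic}(a), the range $t\geq n^2$ contributes at most
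$2K\log(6K)$. On $[1,n^2]$ we use Lemma~\ref{lem:basic}(b) and change time to
$s=\log t\in[0,\Lambda]$, where $\Lambda=2\log n$. In this time scale
$\int t^{-1/2}dB_t$ is a standard Brownian motion. Applying $A^\top$ to its pieces
gives independent tensor-valued Brownian motions, whose increments over an
interval $E$ have the law of $|E|^{1/2}\tY$. We write $\tZ[q]$ for the contraction
of $\tZ$ with a tensor $q$ on some of its modes, so that
$\norm{\tZ[q]}\leq\norm{\tZ}\|q\|_*$.

For $h^{\rm II}$, the stochastic integral is $\ip{\tG}{\vu_S}$, where
\[
 \tG=\sum_{\theta'}\int_0^\Lambda\sqrt{p_s(\theta')}\;
 d\tY^{\theta'}_s[\vu'_R\circ\vm_T(s)]
\]
is a tensor on the modes in $S$. The terms of a left-endpoint Riemann sum for
$\tG$, ordered by time and then by $\theta'$, are martingale differences. Passing
to the limit gives $\EE\norm{\tG}^2\leq\tau^2\Lambda(w^2+1)$.

For $h^{\rm I}$, the stochastic integral is $\ip{\tG}{\vu_R}$, where
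$\tG=\int_0^\Lambda d\tY_s[q_s]$ and $q_s=\rho_S(s)\circ\vm_T(s)$. We first show that
the increments of $q$ over finitely many nonoverlapping intervals satisfy
\begin{align}\label{eq:cotype}
 \sum_j\EE\|\Delta_jq\|_*^2\leq(2K\tau)^2.
\end{align}
We may assume that the intervals partition $[0,\Lambda]$. The tensor $q$ has at
most $K$ factors. Each is a martingale $\rho$ in the nuclear unit ball on at most
$K/2$ modes. By telescoping, it suffices to prove
$H:=\sum_j\EE\|\Delta_j\rho\|_*^2\leq4\tau^2$, which is the usual duality of
martingale type and cotype \citep{Pis75}. Choose $\tZ_j$, as a function of
$\Delta_j\rho$, with $\norm{\tZ_j}=\|\Delta_j\rho\|_*$ and
$\ip{\tZ_j}{\Delta_j\rho}=\|\Delta_j\rho\|_*^2$. Let $\tD_j$ be $\tZ_j$ minus its
conditional mean at the start of the $j$th interval. Then
$H=\EE\ip{\sum_j\tD_j}{\rho(\Lambda)}\leq2\tau\sqrt H$, which proves \eqref{eq:cotype}.

Let $\tG_l$ be the left-endpoint Riemann sum for $\tG$ with $2^l$ equal intervals.
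Then $\EE\norm{\tG_0}\leq w\sqrt\Lambda$. If $E_-$ and $E_+$ denote the left and
right halves of an interval $E$ of level $l$, we have
\[
 \tG_{l+1}-\tG_l=\sum_E(\Delta_{E_+}\tY)[\Delta_{E_-}q].
\]
The two increments in each term are independent. By Cauchy--Schwarz and
\eqref{eq:cotype},
\[
 \EE\norm{\tG_{l+1}-\tG_l}\leq w\sum_E|E_+|^{1/2}\,\EE\|\Delta_{E_-}q\|_*
 \leq2K\tau w\sqrt\Lambda.
\]
For the remainder, apply It\^o's isometry to each of the at most $n^K$ entries, and
use $\sigma\leq\|\cdot\|_*$ and \eqref{eq:cotype}:
\[
 \EE\|\tG-\tG_l\|_F^2\leq n^K\int_0^{2^{-l}\Lambda}\sum_E
 \EE\|q_{r+\min E}-q_{\min E}\|_*^2\,dr\leq n^K2^{-l}\Lambda(2K\tau)^2.
\]
Stopping at $l=\lceil K\log_2n\rceil$ gives
$\EE\norm{\tG}\leq CK^2\tau w(\log n)^{3/2}$.

Summing over the blocks, (ii) holds with $J=C^K\tau w(\log n)^{3/2}$.
Lemma~\ref{lem:net} completes the proof.
\end{proof}

We do not know whether the logarithms in Theorem~\ref{thm:tensor} are needed. For
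$K\geq6$ the theorem is only a reduction, since we have no polylogarithmic bound
on $\tau$; see \citet{BGJLR24} for the related question on type~2 constants.

Some dependence on $K$ is necessary. Identify $\RR^2$ with $\mathbb C$, and let
$\tY(\vu_1,\ldots,\vu_K)=\mathrm{Re}\bigl((g_1+ig_2)\vu_1\cdots\vu_K\bigr)$ with
independent standard Gaussians $g_1,g_2$. Then $w=\sqrt{\pi/2}$. A standard
Gaussian tensor satisfies \eqref{eq:H}, and its largest entry is of order $\sqrt K$.

The closest earlier result is the theorem of \citet{Tal87}, recently extended to
the convex order by \citet{vH25}. It gives $\EE\norm{\tX}\leq Cw$ for every $K$ if
\eqref{eq:H} is also assumed for tensors of rank two, and the nets it produces
consist of such tensors. PAC-Bayesian arguments such as that of \citet{Ade25} use
only rank-one marginals, but they can lose a power of $n$. For a diagonal
Gaussian matrix that bound is of order $n^{1/4}$, while the norm is of order
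$\sqrt{\log n}$. The ingredients that we believe to be new are
Lemma~\ref{lem:moving} and the use of localization to split increments into
rank-one tensors of small variance, as in \eqref{eq:three}. The potential $\Phi_t$
is modeled on the quantum fidelity, which is its limit as $t\to0$.

\subsection{Implication for tensor recovery with fixed or adaptive designs}
The noise in nuclear norm regression is measured by $\norm{\sum_j\xi_j\tW_j}$, where
the $\tW_j$ are the design tensors and the $\xi_j$ are the errors. For isotropic
$\sigma$ it is known that a rank-one restricted isometry bound controls this
quantity \citep{CP11,RT11,TS14}. The same is true for any covariance.

\begin{corollary}
Let $(\mathcal F_j)$ be a filtration. For $j=1,\ldots,M$, suppose that $\tW_j$ is
$\mathcal F_{j-1}$-measurable, $\xi_j$ is $\mathcal F_j$-measurable, and
$\EE[e^{t\xi_j}\mid\mathcal F_{j-1}]\leq e^{t^2/2}$ for all real $t$. Suppose also that
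\[
 \frac1M\sum_{j=1}^M\ip{\tW_j}{z}^2\leq\sigma(z)^2
 \quad\text{almost surely, for each rank-one $z$.}
\]
Then with probability at least $1-\delta$,
\[
 \norm{\textstyle\sum_j\xi_j\tW_j}\leq C\sqrt M
 \Bigl(L\,\EE\norm{\tY}+\sigma_*\sqrt{\log(2/\delta)}\Bigr),
\]
where $L=1$ for $K=2$ and $L=\log^2n$ for $3\leq K\leq5$.
\end{corollary}
\begin{proof}
Fix a rank-one $z$ and put $a_j=\ip{\tW_j}{z}$. The process
$\exp\sum_{i\leq j}(t\xi_ia_i-t^2a_i^2/2)$ is a supermartingale. Hence
$\tX=M^{-1/2}\sum_j\xi_j\tW_j$ satisfies $\EE e^{t\ip{\tX}{z}}\leq e^{t^2\sigma(z)^2/2}$,
which implies \eqref{eq:H}. Apply Theorems~\ref{thm:matrix} and \ref{thm:tensor}.
\end{proof}

\subsection{Implication for matrices with dependent entries}
\begin{corollary}
Let $\tX$ be a random $n_1\times n_2$ matrix.
\begin{enumerate}
\item[(a)] If \eqref{eq:H} holds with $\sigma(\vu\circ\vv)^2=\sum_j(\vu^\top A_j\vv)^2$
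for fixed matrices $A_j$, then
\[
 \EE\norm{\tX}\leq C\sqrt{\log(n_1+n_2)}
 \Bigl(\norm{\textstyle\sum_jA_jA_j^\top}^{1/2}
 +\norm{\textstyle\sum_jA_j^\top A_j}^{1/2}\Bigr).
\]
\item[(b)] If \eqref{eq:H} holds with $\sigma(\vu\circ\vv)^2=\sum_{i,j}b_{ij}^2u_i^2v_j^2$, then
\[
 \EE\norm{\tX}\leq C\Bigl(\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|
 +\max_{i,j}|b_{ij}|\sqrt{\log(n_1+n_2)}\Bigr).
\]
\item[(c)] If $\tX$ and $\tY$ are centered Gaussian matrices, and $\tX(\vu,\vv)$ and
$\tY(\vu,\vv)$ have the same variance for all $\vu,\vv$, then
$C^{-1}\EE\norm{\tY}\leq\EE\norm{\tX}\leq C\,\EE\norm{\tY}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $g_j$ and $g_{ij}$ be independent standard Gaussians. For $\tY=\sum_jg_jA_j$, the
bound in (a) is the noncommutative Khintchine inequality
\citep[Theorem 4.1.1]{Tro15}. For $\tY=(b_{ij}g_{ij})$, the bound in (b) is Theorem 3.1
of \citet{BvH16}. Theorem~\ref{thm:matrix} transfers both bounds to $\tX$. For (c),
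apply Theorem~\ref{thm:matrix} in both directions.
\end{proof}

\begin{thebibliography}{17}

\bibitem[Aden-Ali(2025)]{Ade25}
I.~Aden-Ali.
\newblock On the injective norm of sums of random tensors and the moments of
Gaussian chaoses.
\newblock arXiv:2503.10580, 2025.

\bibitem[Ball et~al.(1994)]{BCL94}
K.~Ball, E.~A. Carlen, and E.~H. Lieb.
\newblock Sharp uniform convexity and smoothness inequalities for trace norms.
\newblock \emph{Inventiones Mathematicae}, 115:463--482, 1994.

\bibitem[Bandeira and van Handel(2016)]{BvH16}
A.~S. Bandeira and R.~van Handel.
\newblock Sharp nonasymptotic bounds on the norm of random matrices with
independent entries.
\newblock \emph{The Annals of Probability}, 44(4):2479--2506, 2016.

\bibitem[Bandeira et~al.(2024)]{BGJLR24}
A.~S. Bandeira, S.~Gopi, H.~Jiang, K.~Lucca, and T.~Rothvoss.
\newblock A geometric perspective on the injective norm of sums of random tensors.
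\newblock arXiv:2411.10633, 2024.

\bibitem[Bhatia and Kittaneh(1990)]{BK90}
R.~Bhatia and F.~Kittaneh.
\newblock On the singular values of a product of operators.
\newblock \emph{SIAM Journal on Matrix Analysis and Applications}, 11(2):272--277, 1990.

\bibitem[Cand\`es and Plan(2011)]{CP11}
E.~J. Cand\`es and Y.~Plan.
\newblock Tight oracle inequalities for low-rank matrix recovery from a minimal
number of noisy random measurements.
\newblock \emph{IEEE Transactions on Information Theory}, 57(4):2342--2359, 2011.

\bibitem[Eldan(2020)]{Eld20}
R.~Eldan.
\newblock Taming correlations through entropy-efficient measure decompositions with
applications to mean-field approximation.
\newblock \emph{Probability Theory and Related Fields}, 176:737--755, 2020.

\bibitem[Liu(2025)]{Liu25}
J.~Liu.
\newblock Simple and sharp generalization bounds via lifting.
\newblock arXiv:2508.18682, 2025.

\bibitem[Pathak and Zhivotovskiy(2026)]{PZ26}
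R.~Pathak and N.~Zhivotovskiy.
\newblock Gaussian width of convex sets via integral decompositions, projections,
and the distribution of intrinsic volumes.
\newblock arXiv:2603.02714, 2026.

\bibitem[Pisier(1975)]{Pis75}
G.~Pisier.
\newblock Martingales with values in uniformly convex spaces.
\newblock \emph{Israel Journal of Mathematics}, 20:326--350, 1975.

\bibitem[Rohde and Tsybakov(2011)]{RT11}
A.~Rohde and A.~B. Tsybakov.
\newblock Estimation of high-dimensional low-rank matrices.
\newblock \emph{The Annals of Statistics}, 39(2):887--930, 2011.

\bibitem[Talagrand(1987)]{Tal87}
M.~Talagrand.
\newblock Regularity of Gaussian processes.
\newblock \emph{Acta Mathematica}, 159:99--149, 1987.

\bibitem[Talagrand(2021)]{Tal21}
M.~Talagrand.
\newblock \emph{Upper and Lower Bounds for Stochastic Processes}.
\newblock Springer, second edition, 2021.

\bibitem[Tomioka and Suzuki(2014)]{TS14}
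R.~Tomioka and T.~Suzuki.
\newblock Spectral norm of random tensors.
\newblock arXiv:1407.1870, 2014.

\bibitem[Tropp(2015)]{Tro15}
J.~A. Tropp.
\newblock An introduction to matrix concentration inequalities.
\newblock \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\bibitem[van Handel(2025)]{vH25}
R.~van Handel.
\newblock On the subgaussian comparison theorem.
\newblock arXiv:2512.18588, 2025.

\bibitem[Zadik(2026)]{Zad26}
I.~Zadik.
\newblock A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
\newblock arXiv:2605.30321, 2026.

\end{thebibliography}
\end{document}
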